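# A Constant-Factor Approximation Algorithm for Bounded Spectral Radius Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded Spectral Radius Deletion asks, for an undirected graph with nonnegative node costs and a rational $\lambda\ge 0$, for a cheapest set of nodes whose removal leaves a graph with largest adjacency eigenvalue at most $\lambda$. The best previous algorithms have logarithmic ratios and may exceed the threshold.

We give a deterministic polynomial-time $(4+\varepsilon)$-approximation algorithm that meets the threshold exactly, with $\lambda$ part of the input. For unit costs the ratio is $4$. More generally, the algorithm applies to deleting rows and the corresponding columns so as to make a symmetric matrix with nonpositive off-diagonal entries positive semidefinite. For deleting edges instead of nodes we obtain the ratio $16+\varepsilon$. For every fixed $\lambda$, the node problem is at least as hard to approximate as Vertex Cover.

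## 1 Introduction

Let $\rho(G)$ be the largest eigenvalue of the adjacency matrix $A$ of an undirected graph $G=(V,E)$ with $n$ nodes. An instance of Bounded Spectral Radius Deletion consists of $G$, rational costs $c_v\ge0$ and a rational $\lambda\ge0$. We seek a set $X\subseteq V$ of minimum cost with $\rho(G-X)\le\lambda$. The case $\lambda=0$ is Vertex Cover.

Ebenlendr, Kolman and Sgall [8] studied another generalization of Vertex Cover, in which the maximum degree must be brought down to $d$. They gave an $O(\log d)$-approximation and asked whether a ratio independent of $d$ is possible. Unless P = NP it is not, since $\Omega(\log d)$ is a lower bound [12]. Bounding the maximum average degree of a subgraph is harder still. There the lower bound is $\Omega(\log n)$, even for a fixed threshold [4].

The spectral radius lies between these two parameters. We show that it nevertheless admits the kind of guarantee asked for in [8]: **the ratio $4+\varepsilon$ is achievable for all thresholds, with arbitrary nonnegative costs and with no relaxation of the threshold.**

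We prove this for a more general problem. A *Z-matrix* is a real square matrix whose off-diagonal entries are nonpositive. In Z-Matrix Deletion we are given a symmetric rational Z-matrix $B$ indexed by $V$, and rational costs $c_v\ge0$. A set $X$ is feasible if the principal submatrix $B[V\setminus X]$ is positive semidefinite. The choice $B=\lambda I-A$ gives our problem. The choice $B=L-\theta I$, with $L$ a graph Laplacian, asks for the cheapest set of nodes to ground so that the grounded Laplacian has smallest eigenvalue at least $\theta$.

The algorithm uses a soft form of deletion. Instead of removing $v$, we add a number $D_v>0$ to the diagonal entry of $v$. If $B+D$ is positive definite, we define the *load* of $v$ as
$$\tau_v=D_v\,\big((B+D)^{-1}\big)_{vv}.$$
A soft deletion can be rounded to a feasible set of cost at most $\sum_v c_v\tau_v$. This sum is not convex in $D$, so we do not minimize it directly. Given a fractional point $x$, we decrease $D$ until the loads are at most about $4x_v$. If this process fails, an eigenvector gives a linear inequality that holds for all feasible sets and is violated by $x$. Section 2 introduces these inequalities and Section 3 gives the algorithm.

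In Section 4 we extend the method to edge deletion and obtain the ratio $16+\varepsilon$. In Section 5 we show that, for every fixed $\lambda$, the node problem is at least as hard to approximate as Vertex Cover. The best ratio for nodes therefore lies between $2$ and $4+\varepsilon$, unless P = NP. Its exact value remains open.

### Previous work and motivation

In standard epidemic models an infection dies out quickly when the spectral radius of the contact network is below a threshold [9]. Deleting nodes models vaccination, and deleting edges models quarantine. Van Mieghem et al. [20] proved that minimizing the spectral radius by a given number of deletions is NP-hard in both versions. Tong et al. [19] optimize a first-order estimate of the drop in the eigenvalue.

The closest earlier work is by Saha, Adiga, Prakash and Vullikanti [18]. By hitting closed walks they obtain the ratios $O(\log^2n)$ and $O(\log n)$, while allowing the spectral radius to exceed the threshold by a factor $1+\varepsilon$. Clark et al. [5] give a submodular approach to raising the smallest eigenvalue of a symmetric matrix by deletions, with an instance-dependent guarantee.

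Constant ratios that depend on $\lambda$ follow from general results in special cases. For $\lambda\le 3/\sqrt2$ the target graphs have bounded treewidth [21], so [11] applies when the costs are uniform. In general the target class has unbounded treewidth and no finite list of forbidden subgraphs [13]. We know of no earlier constant-factor algorithm for arbitrary thresholds, even with unit costs.

Several ingredients have known antecedents. When $B$ is positive semidefinite, the loads are the marginals of a determinantal point process, and our rounding derandomizes sequential sampling from it [15]. We need the same step for indefinite $B$. Controlling eigenvalues through an inverse matrix is the idea of the barrier method [1], and our adjustment of $D$ resembles the iteration for Lewis weights [6]. Running the ellipsoid method with a procedure that either rounds or separates is due to Carr et al. [3].

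## 2 Preliminaries and the linear programming formulation

Inequalities between vectors or matrices are entrywise. We write $B\succeq0$ and $B\succ0$ for positive semidefinite and positive definite. The empty matrix counts as positive definite. The unit vector of $v$ is $e_v$.

An *M-matrix* is an invertible Z-matrix with a nonnegative inverse. We use the following standard facts [2, Chapter 6].

**(M1)** A symmetric Z-matrix is an M-matrix if and only if it is positive definite.

**(M2)** Every principal submatrix of an M-matrix $H$ is an M-matrix. So is every Z-matrix $H'\ge H$, and then $H'^{-1}\le H^{-1}$.

**(M3)** If $H$ is an M-matrix, $s\ge\max_vH_{vv}$ and $N=sI-H$, then $N\ge0$ and $H^{-1}=\sum_{k\ge0}N^k/s^{k+1}$. Thus $(H^{-1})_{uv}$ is a sum of nonnegative weights over all walks from $u$ to $v$.

A symmetric Z-matrix $B$ satisfies $|z|^TB|z|\le z^TBz$, where $|z|$ is the entrywise absolute value. This has two consequences. If $B\succeq0$ is singular, it has a nonzero nonnegative null vector. If $B\succeq0$, it remains so when symmetric pairs of off-diagonal entries are set to zero.

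Let $H$ be an M-matrix and $R=H^{-1}$. The Sherman–Morrison formula states that
$$(H-t\,e_ue_v^T)^{-1}=R+\frac{t}{1-tR_{vu}}\,Re_ue_v^TR\qquad\text{whenever } tR_{vu}\ne1. \tag{1}$$
For a set $O$ of indices, let $R^O$ be the inverse of the submatrix without $O$, padded with zeros. The formula for a Schur complement gives
$$R^{\{v\}}=R-\frac{Re_ve_v^TR}{R_{vv}}. \tag{2}$$
By (M3), $R^O$ is the total weight of the walks that avoid $O$. A walk that meets $O$ meets some $v\in O$, so
$$0\le R-R^O\le\sum_{v\in O}\frac{Re_ve_v^TR}{R_{vv}}. \tag{4}$$

We scale the input so that $B$ and the costs are integral. Let $\beta\ge2$ be an integer bound on the absolute row sums of $B$, and put $\eta=\beta^{-n}/n$. The next observation lets us ignore very small perturbations.

**Lemma 2.1** *Let $B'$ be a symmetric integer matrix of order at most $n$ with absolute row sums at most $\beta$. If $B'+F\succ0$ for a symmetric $F$ with entries in $[0,\eta]$, then $B'\succeq0$.*

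**Proof.** The product of the nonzero eigenvalues of $B'$ is a nonzero integer, and each has absolute value at most $\beta$. Hence a negative eigenvalue is at most $-\beta^{-n}$. But $\|F\|\le n\eta=\beta^{-n}$, so all eigenvalues of $B'$ exceed $-\beta^{-n}$. $\square$

The obvious relaxation requires $\sum_{v\in U}x_v\ge1$ whenever $B[U]\not\succeq0$. Its integrality gap is unbounded. On a large complete graph with integer $\lambda$, a feasible solution keeps at most $\lambda+1$ nodes, while $x_v=1/(\lambda+2)$ satisfies all these constraints. As in [8], we need inequalities that measure how much a deleted node contributes.

Fix $0<\varepsilon\le1$ and put $\delta=1/\lceil100/\varepsilon\rceil$. A *certificate* is a triple $(U,D,y)$ in which

- $U\subseteq V$, and $D$ is a diagonal matrix on $U$ with positive entries $D_v$;
- $H=B[U]+D$ is positive definite;
- $y\ge0$ is a nonzero vector on $U$ with
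$$\frac{1-\delta}{2}\,Dy\ \le\ Hy\ \le\ \frac12\,Dy. \tag{5}$$

Write $R=H^{-1}$. Our relaxation minimizes $\sum_vc_vx_v$ over $x\in[0,1]^V$, subject to the following inequality for every certificate:
$$\sum_{v\in U}\frac{y_v^2}{R_{vv}}\,x_v\ \ge\ \frac{1-2\delta}{4}\,y^TDy. \tag{6}$$

**Lemma 2.2** *The indicator vector of every feasible set satisfies (6).*

**Proof.** Let $O$ be the intersection of the feasible set with $U$. Then $B[U\setminus O]\succeq0$. Put
$$g=Hy,\qquad P=y^TDy,\qquad z=R^Og,\qquad s=g^Tz.$$
By (5), $g\ge0$, and hence $z\ge0$. The vector $z$ vanishes on $O$, and $Hz$ agrees with $g$ outside $O$. Therefore $z^THz=s$, and
$$0\le z^TB[U]z=s-z^TDz.$$
By (5) and the Cauchy–Schwarz inequality,
$$s\le\tfrac12\,y^TDz\le\tfrac12\sqrt{P\cdot z^TDz}\le\tfrac12\sqrt{Ps}.$$
Thus $s\le P/4$. On the other hand, (5) gives $g^TRg=y^THy\ge(1-\delta)P/2$. Since $g\ge0$ and $Rg=y$, inequality (4) yields
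$$\sum_{v\in O}\frac{y_v^2}{R_{vv}}\ \ge\ g^T(R-R^O)g\ \ge\ \frac{1-\delta}{2}P-\frac P4=\frac{1-2\delta}{4}P.\qquad\square$$

## 3 The approximation algorithm

We first show how to turn a soft deletion into a real one. Consider a set $U$ and a positive diagonal matrix $D$ with $H=B[U]+D\succ0$. Let $R=H^{-1}$ and $\tau_v=D_vR_{vv}$. To *restore* $v$ means to subtract $D_v$ from its diagonal entry. To *delete* $v$ means to remove its row and column.

**Lemma 3.1** *Given $J\subseteq U$, we can find in polynomial time a set $X\subseteq J$ with*
$$\sum_{v\in X}c_v\le\sum_{v\in J}c_v\tau_v$$
*such that deleting $X$ from $H$ and restoring $J\setminus X$ gives a positive definite matrix.*

**Proof.** We process the nodes of $J$ one at a time and keep the current matrix positive definite. Throughout, $R$ is its inverse, padded with zeros, and the loads are computed from this $R$. Define
$$\Psi=\sum_{u\text{ deleted}}c_u+\sum_{u\in J\text{ unprocessed}}c_uD_uR_{uu}.$$
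It suffices to process each node without increasing $\Psi$. Let $v$ be the next node, and put $S=Re_ve_v^TR\ge0$. By (2), deleting $v$ changes the inverse to
$$R_{\rm del}=R-S/R_{vv}.$$

If $\tau_v\ge1$, we delete $v$. Its term in $\Psi$ changes from $c_v\tau_v$ to $c_v$, and no other term increases.

If $\tau_v<1$, then by (1) restoring $v$ changes the inverse to
$$R_{\rm res}=R+\frac{D_v}{1-\tau_v}\,S\ \ge0 .$$
So the restored matrix is an M-matrix, and it is positive definite by (M1). Moreover,
$$\tau_vR_{\rm del}+(1-\tau_v)R_{\rm res}=R-D_vS+D_vS=R.$$
It follows that $\Psi=\tau_v\Psi_{\rm del}+(1-\tau_v)\Psi_{\rm res}$, where $\Psi_{\rm del}$ and $\Psi_{\rm res}$ are the values after the two operations. We perform the operation with the smaller value. $\square$

Next we look for a matrix $D$ whose loads are bounded in terms of a given rational point $x\in[0,1]^V$. Let $K=4/(1-3\delta)$. Call $v$ *heavy* if $(1+\delta)Kx_v\ge1$, and let $U$ be the set of the remaining nodes. Call $v\in U$ *frozen* if $D_v\le\eta$.

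**Descent.** Start with $D=(\beta/\delta)I$ on $U$ and repeat the following steps.

1. If $B[U]+\frac12D$ is not positive definite, stop with *failure*.
2. If some unfrozen $v\in U$ has $\tau_v>(1+\delta)Kx_v$, divide $D_v$ by $1+\delta$. If there is no such node, stop with *success*.

**Lemma 3.2** *The descent stops after a number of steps polynomial in the input size and $1/\varepsilon$. At all times,*

*(i) $B[U]+\frac{1+\delta}2D\succ0$, and hence $H\succ0$;*

*(ii) $\tau_v\ge Kx_v$ for every $v\in U$.*

**Proof.** Each $D_v$ is divided $O(\delta^{-1}\log(\beta/(\delta\eta)))$ times before it freezes. This bounds the number of steps and the encoding length of $D$.

Initially (i) holds because $\|B\|\le\beta$. Also $R_{vv}\ge1/H_{vv}\ge1/(\beta+\beta/\delta)$, so $\tau_v\ge1/(1+\delta)>Kx_v$.

Suppose that a division changes $D$ to $D'$. Then $(1+\delta)D'\ge D$, and $B[U]+\frac12D$ has passed the test in Step 1. So (i) follows from (M1) and (M2). By (M2), no entry of $R$ decreases. Hence the load of the chosen node $v$ is still at least $\tau_v/(1+\delta)>Kx_v$, and no other load decreases. $\square$

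Both outcomes of the descent are useful.

**Lemma 3.3** *Given $x$, we can find in polynomial time either a feasible set of cost at most $(1+\delta)K\sum_vc_vx_v$, or an inequality (6) violated by $x$. The encoding length of the inequality is polynomial in the input size and $1/\varepsilon$, independently of $x$.*

**Proof.** Suppose that the descent succeeds. Apply Lemma 3.1 to the set $J$ of unfrozen nodes, and output $X$ together with all heavy nodes. Each heavy node has $1\le(1+\delta)Kx_v$, and each $v\in J$ has $\tau_v\le(1+\delta)Kx_v$. This gives the bound on the cost. We have $B[U\setminus X]+F\succ0$, where $F$ consists of the entries $D_v\le\eta$ of the frozen nodes. By Lemma 2.1 the output is feasible.

Suppose that the descent fails. By Lemma 3.2 (i) and continuity, there is $\theta\in[\frac12,\frac{1+\delta}2]$ for which $B[U]+\theta D$ is positive semidefinite and singular. This Z-matrix has a nonzero null vector $y\ge0$. Then $Hy=(1-\theta)Dy$, so $y$ satisfies (5).

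Consequently the linear system consisting of (5), $y\ge0$ and $\sum_vy_v=1$ is solvable. We compute a rational solution $y$ by linear programming. The system depends only on $U$ and $D$, which gives the claimed encoding length. By Lemma 3.2 (ii), $x_v/R_{vv}\le D_v/K$, and therefore
$$\sum_{v\in U}\frac{y_v^2}{R_{vv}}x_v\ \le\ \frac{y^TDy}{K}=\frac{1-3\delta}{4}\,y^TDy\ <\ \frac{1-2\delta}{4}\,y^TDy.\qquad\square$$

We can now prove the main result.

**Theorem 3.4** *For every $0<\varepsilon\le1$, Z-Matrix Deletion has a deterministic $(4+\varepsilon)$-approximation algorithm running in time polynomial in the input size and $1/\varepsilon$. For unit costs it has a polynomial-time $4$-approximation algorithm. In particular, both statements hold for Bounded Spectral Radius Deletion with a rational threshold given in the input.*

**Proof.** For an integer $T\ge0$, let $\mathcal P_T$ be the set of points $x\in[0,1]^V$ that satisfy $\sum_vc_vx_v\le T$ and all inequalities that Lemma 3.3 can return. This is a polytope whose inequalities have polynomial encoding length.

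Run the ellipsoid method on $\mathcal P_T$ [10]. For each queried point, check the bounds and the budget directly, and then apply Lemma 3.3. Stop as soon as it returns a feasible set. In polynomial time, the run either finds a set of cost at most $(1+\delta)KT$ or concludes that $\mathcal P_T$ is empty. In the second case $T<\mathrm{OPT}$, by Lemma 2.2.

The run for $T=\sum_vc_v$ finds a set, because $V$ is feasible. By binary search we obtain a value $T$ for which the run finds a set, and such that either $T=0$ or the run for $T-1$ does not. The costs are integers, so $T\le\mathrm{OPT}$. The approximation ratio is at most
$$(1+\delta)K=4+\frac{16\delta}{1-3\delta}\le4+\varepsilon.$$
For unit costs take $\varepsilon=1/(n+1)$. The output then has fewer than $4\,\mathrm{OPT}+1$ nodes. $\square$

The problem is often posed with a budget in place of a threshold. The theorem covers this form as well.

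**Corollary 3.5** *Given an undirected graph $G$ and an integer $k\ge0$, we can find in polynomial time a set $X$ of at most $4k$ nodes with $\rho(G-X)\le\min_{|O|\le k}\rho(G-O)$.*

**Proof.** Let $\lambda^*$ be the minimum, with the convention that the empty graph has spectral radius $0$. For every $\lambda\ge\lambda^*$ the algorithm returns at most $4k$ nodes. Try $\lambda=0$, and otherwise bisect the interval $[0,n]$. After $p$ steps we have a set of at most $4k$ nodes with $\rho(G-X)<\lambda^*+n2^{-p}$.

Both $\rho(G-X)$ and $\lambda^*$ are roots of one integer polynomial of degree at most $2n$ whose coefficients have polynomially many bits. By the standard root separation bound, they are equal or differ by at least $2^{-\mathrm{poly}(n)}$. So a polynomial $p$ suffices. $\square$

## 4 Deleting edges

Let $B$ now be a symmetric rational Z-matrix with a positive diagonal, again scaled to be integral. Its *edges* are the pairs $e=uv$ with $w_e=-B_{uv}>0$. Each edge has a cost $c_e\ge0$. Deleting an edge sets both of its entries to zero, and we want the result to be positive semidefinite.

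For $B=\lambda I-A$ with $\lambda>0$, this is the problem of reducing the spectral radius to $\lambda$ by edge deletions. For $\lambda=0$ all edges must be deleted.

For a set $U$ of edges, let $B_U$ be $B$ with all edges outside $U$ deleted. A soft deletion is now a symmetric matrix $D$ with entries $0<D_e\le w_e$ on the edges of $U$ and zeros elsewhere. Put
$$H=B_U+D,\qquad a_e=w_e-D_e,$$
so that $H$ has the entry $-a_e$ at $e\in U$. When $H\succ0$, let $R=H^{-1}$ and define the load of $e=uv$ as
$$\tau_e=\frac{D_e}{w_e}\,(1+a_eR_{uv}).$$

It is convenient to view an edge as two opposite *arcs*, each corresponding to one matrix entry. By (1), deleting only the arc $(u,v)$ changes the inverse to
$$R-\frac{a_e}{1+a_eR_{vu}}\,Re_ue_v^TR. \tag{7}$$

**Lemma 4.1** *Suppose that $H\succ0$ and that $y\ge0$ satisfies (5). Put $\kappa=(3+\delta)/(1-\delta)$. The indicator vector $x$ of every feasible edge set satisfies*
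$$\sum_{e=uv\in U}2y_uy_v\left(\frac{\kappa\,a_e}{1+a_eR_{uv}}+D_e\right)x_e\ \ge\ \frac12\,y^TDy. \tag{8}$$

**Proof.** Let $O$ be the intersection of the feasible set with $U$. Then $B_{U\setminus O}\succeq0$. Let $H'$ be $H$ with the edges of $O$ deleted, and put
$$g=Hy\ge0,\qquad z=H'^{-1}g,\qquad P=y^TDy,\qquad \Delta=g^T(y-z).$$
By (M2), $0\le z\le y$. By (M3), $R-H'^{-1}$ is the weight of the walks that use an arc of $O$. Summing (7) over these arcs gives
$$\Delta\le\sum_{e=uv\in O}\frac{2a_e\,y_uy_v}{1+a_eR_{uv}}. \tag{9}$$

Since $z^TH'z=g^Tz$, we have
$$0\le z^TB_{U\setminus O}\,z=g^Tz-z^TDz+\sum_{e=uv\in O}2D_ez_uz_v .$$
By (5), $g^Tz=y^THy-\Delta\le P/2-\Delta$. Also, $D\ge0$ and $y-z\ge0$, so (5) gives
$$z^TDz\ \ge\ P-2(Dy)^T(y-z)\ \ge\ P-\frac{4}{1-\delta}\,\Delta=P-(\kappa+1)\Delta.$$
Combining these bounds and using $z\le y$, we obtain
$$\kappa\Delta+\sum_{e=uv\in O}2D_ey_uy_v\ge P/2.$$
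Together with (9) this proves (8). $\square$

Restoring an edge of $U$ means setting its entries back to $-w_e$.

**Lemma 4.2** *Suppose that $H\succ0$. Given $J\subseteq U$, we can find in polynomial time a set $X\subseteq J$ of cost at most $2\sum_{e\in J}c_e\tau_e$ such that deleting $X$ from $H$ and restoring $J\setminus X$ gives a positive definite matrix.*

**Proof.** We process the arcs of $J$ one at a time, giving each arc the cost of its edge. The current matrix may be nonsymmetric, but it will always be an M-matrix. Let $R$ be its inverse. An unprocessed arc $(u,v)$ of $e$ has load $(D_e/w_e)(1+a_eR_{vu})$. This is an affine nondecreasing function of $R$.

Let $\Psi$ be the cost of the deleted arcs plus the sum of cost times load over the unprocessed arcs of $J$. Initially $\Psi=2\sum_{e\in J}c_e\tau_e$.

Let the next arc $(u,v)$ have load $\tau$. If $\tau\ge1$, delete it. By (7), $\Psi$ does not increase. Otherwise, the identity
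$$1-\tau=\frac{a_e}{w_e}\,(1-D_eR_{vu})$$
shows that $D_eR_{vu}<1$. By (1), restoring the arc then gives an M-matrix with inverse
$$R+\frac{D_e}{1-D_eR_{vu}}\,Re_ue_v^TR.$$
We have
$$\tau\,\frac{a_e}{1+a_eR_{vu}}=\frac{a_eD_e}{w_e}=(1-\tau)\,\frac{D_e}{1-D_eR_{vu}}.$$
So $R$ is the average of the inverses after deleting and after restoring, with weights $\tau$ and $1-\tau$. The same holds for $\Psi$, and one of the two operations does not increase it.

Let $X$ consist of the edges with at least one deleted arc. Delete their remaining arcs as well. The result is a symmetric M-matrix by (M2), and it is positive definite by (M1). $\square$

**Theorem 4.3** *For every $0<\varepsilon\le1$, the edge deletion problem for symmetric rational Z-matrices with a positive diagonal has a deterministic $(16+\varepsilon)$-approximation algorithm running in time polynomial in the input size and $1/\varepsilon$. In particular, this holds for reducing the spectral radius of an undirected graph to a given rational $\lambda\ge0$ by deleting edges of minimum total cost.*

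**Proof.** We prove the analogue of Lemma 3.3 with $K=8/(1-3\delta)$. Given $x$, call $e$ heavy if $(1+\delta)Kx_e\ge1$, and let $U$ be the set of the other edges. Run the descent on the edges of $U$, with $B_U$ in place of $B[U]$, starting from $D_e=w_e$. Initially $H$ is the diagonal of $B$, and all loads equal $1\ge Kx_e$.

*Failure at the first test.* Gaussian elimination, followed by taking absolute values, gives a rational nonzero $y\ge0$ with $y^T(B_U+\frac12D)y\le0$. Put $P=y^TDy$. Then $y^TB_Uy\le-P/2$, and $P>0$ because the diagonal of $B$ is positive. Every feasible set $O$ has $y^TB_{U\setminus O}\,y\ge0$, so its indicator vector satisfies
$$\sum_{e=uv\in U}2w_ey_uy_v\,x_e\ge P/2 .$$
At our point $x$ the left side is at most $P/K$. Thus we have a violated inequality.

*Invariants after the first test.* The proof of Lemma 3.2 applies. Indeed, $B_U+\theta D$ is a Z-matrix for $\theta\le1$, which gives (i). A division decreases neither $a_e$ nor any entry of $R$. So the chosen load falls by a factor of at most $1+\delta$ and no other load falls, which gives (ii). The number of steps is again polynomial.

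*Later failure.* As in Lemma 3.3, we find a rational nonzero $y\ge0$ satisfying (5). Here $P=y^TDy\ge2y^THy>0$. From $x_e\le\tau_e/K$ and $x_e\le1/K$ we get
$$\frac{a_ex_e}{1+a_eR_{uv}}\le\frac{D_e}{K}\qquad\text{and}\qquad D_ex_e\le\frac{D_e}{K}.$$
The left side of (8) is therefore at most
$$\frac{(\kappa+1)P}{K}=\frac{1-3\delta}{1-\delta}\cdot\frac P2<\frac P2 ,$$
and $x$ violates (8).

*Success.* Apply Lemma 4.2 to the unfrozen edges, and output $X$ together with the heavy edges. The output is feasible by Lemma 2.1. Its cost is at most $2(1+\delta)K\sum_ec_ex_e$.

All the inequalities returned have polynomial encoding length. The ellipsoid argument of Theorem 3.4 now gives the ratio
$$2(1+\delta)K=16+\frac{64\delta}{1-3\delta}\le16+\varepsilon.\qquad\square$$

## 5 The lower bound

**Theorem 5.1** *Fix a rational $\lambda\ge0$. A polynomial-time $\alpha$-approximation for Bounded Spectral Radius Deletion with threshold $\lambda$ and unit costs gives one for Vertex Cover.*

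**Proof.** Let $m=\lfloor\lambda^2\rfloor$. Given a graph $G$, form $G'$ by attaching $m$ new leaves to every node.

Deleting a vertex cover of $G$ from $G'$ leaves isolated nodes and stars with $m$ leaves. Their spectral radius is at most $\sqrt m\le\lambda$.

Conversely, take a feasible set for $G'$ and replace each of its leaves by the node to which that leaf is attached. This does not increase its size. If the resulting set misses an edge of $G$, then the original set leaves intact two stars with $m$ leaves and adjacent centers. The spectral radius $r$ of this subgraph satisfies $r\ge1$ and $r^2=r+m$. Hence $r^2\ge m+1>\lambda^2$, a contradiction. $\square$

Approximating Vertex Cover within any constant below $2$ was shown to be hard under the Unique Games Conjecture in [14], and NP-hard in the recent preprint [16]. Theorem 5.1 transfers this bound to every fixed threshold.

The restriction to undirected graphs cannot be dropped. A directed graph has spectral radius $0$ exactly when it is acyclic. So the directed problem contains Directed Feedback Vertex Set, for which every constant ratio is hard under the Unique Games Conjecture [7] and NP-hard by [17].
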